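\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CG}{\mathbb{G}}
\newcommand{\II}{\mathcal{I}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\begin{document}

\title{An Arrow-type theorem for estimation on \\ matrix Lie groups, and a matching observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation on a closed connected matrix Lie group, with errors measured in a left-invariant distance and no bound on the trajectory.
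A fusion rule is any map from $N$ measurements to one estimate that, up to additive constants, is Lipschitz and returns the common value of measurements that agree.
We prove that on the Galilean and Heisenberg groups every fusion rule copies one fixed measurement, up to an error that is sublinear in the spread of the measurements.
In general, a condition on the Lie algebra separates two cases.
If it fails, at each location and scale a set of at most $\dim G$ agreeing measurements decides one coordinate of the estimate up to a sublinear error, and the least possible gain per measurement is $1$ for every $N$.
If it holds, this gain is $O(1/N)$.
In that case, given a bound on the velocity bias, we design a continuous observer for the state and the bias that converges globally and exponentially for unbounded velocities and trajectories.
Its incremental noise gain depends on the speed but not on the trajectory.

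\textbf{Keywords:} Continuous time observer, Lie groups, sensor fusion, incremental stability
\end{abstract}

\section{Introduction}\label{sec_intro}
An estimator is useful because it combines many imperfect measurements, so that none of them has much effect on the result.
In a vector space this is done by averaging, and one linear filter works equally well however large the state and the errors are.
Many states in navigation and vision lie instead on a noncompact matrix Lie group.
It is then important to know whether such estimators exist at all.

Earlier work on global observers has concentrated on the topology of the group.
The authors in \cite{LTM,KTML} design observers on the group with local exponential convergence.
The topological obstruction to global convergence \cite{BB} can be avoided by switching, as in \cite{WT}, or by leaving the group, as in \cite{MS}.
The author in \cite{Chang} takes the second route for general matrix Lie groups, using known bounds on the velocity and its bias.
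The authors in \cite{SC} remove the need to know these bounds, and ask whether the velocity has to be bounded at all.
Both papers assume that the trajectory stays in a compact set, and neither proves a bound on the effect of noise.
The authors in \cite{LS} embed a wider class of systems in linear ones, with semiglobal results when a bias is present.

We show that a second obstruction appears when compactness is dropped and the noise gain is required to be uniform.
It is present on some groups diffeomorphic to $\R^3$, and no embedding, switching logic or additional memory removes it.
Consider any estimator that is consistent and Lipschitz in its $N$ measurements, both up to additive constants.
On the Galilean group, which is used for navigation with uncertain timing \cite{Delama,KG}, the estimator must follow one fixed measurement, up to an error that is sublinear in the spread of the data.
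Theorem \ref{thm_main} proves this, and proves a version with at most $\dim G$ decisive measurements on every closed connected matrix group that is not \emph{tame} in the sense of Section \ref{sec_prelim}.
These results concern large disagreements between measurements, and do not restrict local designs.
On every tame group, given a bound on the bias, Theorem \ref{thm_obs} provides a continuous observer whose noise gain is independent of the trajectory.
Its convergence needs no bound on the velocity.

Theorem \ref{thm_main} resembles the dictatorship theorem of \cite{Arrow}.
The classical obstructions to continuous means \cite{Eckmann,CH} are topological and vanish on contractible spaces; Lipschitz means on metric spaces are studied in \cite{Kovalev}.
The closest geometric results are the noncombability of the Heisenberg and SOL groups \cite{Epstein} and the characterization by roots of the solvable groups with polynomial fillings \cite{Var}.
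Those results exclude efficient contractions of the group, whereas Theorem \ref{thm_main} constrains the form of every fusion rule, whatever its gain.
We take from \cite{Var} the idea of building cycles from roots that surround the origin, and from \cite{CT} the notion of a tame group and the use of its contracting element.
Our use of commuting images of Pansu differentials is related to the product rigidity arguments in \cite{KMX}.

\section{Preliminaries}\label{sec_prelim}
Matrices and linear maps carry the Frobenius inner product and its norm $\|\cdot\|$.
We write $\sat_c$ for the nearest point projection onto the closed ball of radius $c$ about the origin.
Let $G\subset \mathrm{GL}(n,\R)$ be a closed connected group with Lie algebra $\g$, and let $d$ be the left-invariant Riemannian distance given by the inner product on $\g$.
Other matrix groups are given distances in the same way, so that continuous homomorphisms are Lipschitz.
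The letters $C$ and $c$ denote positive constants whose values may change.

The system is
\begin{align}\label{sys_main}
\dot g=g\xi,\qquad \dot b=0,
\end{align}
with state $g\in G$, velocity $\xi\in\g$ and bias $b\in\g$.
A \emph{record} is a pair of measurable, locally bounded signals $y(t)\in G$ and $u(t)\in\g$.
It is \emph{noise-free} if $y=g$ and $u=\xi+b$.
This is the model of \cite{Chang,SC}, whose measurement $A_m=Fg$ gives $y=F^{-1}A_m$.
The following assumption is used only for the observer.

\begin{assum}\label{assum_bias}
A number $B>0$ with $\|b\|\le B$ is known.
\end{assum}

We first separate the compact part of $G$ from the rest. This reduction is standard; compare \cite{CT}.

\begin{lem}\label{lem_SK}
In a suitable basis there are a closed connected group $S$ of upper triangular matrices with positive diagonal and a compact connected group $K$ such that $SK=GK$ is a closed group.
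Each of its elements factors uniquely as $g=s(g)k(g)$.
The map $g\mapsto(s(g),k(g))$ is a bi-Lipschitz embedding of $G$ for the distance $d_S+\|\cdot\|$, and $s:G\to S$ is a surjective quasi-isometry.
\end{lem}

\begin{proof}
Let $G^*$ be the identity component of the real algebraic hull of $G$.
Then $G$ is normal in $G^*$, and multiplication $S^*\times K\to G^*$ is a diffeomorphism for a maximal connected triangular subgroup $S^*$ and a maximal compact subgroup $K$ \cite{OV}.
Hence $GK$ is a closed group, and it equals $SK$ with $S=GK\cap S^*$.
The group $S\cong GK/K$ is connected.
Since $G$ is closed and cocompact in $GK$, the inclusion is a quasi-isometry.
It is also bi-Lipschitz on compact sets, so it is bi-Lipschitz by invariance.
Finally, the diffeomorphism $GK\to S\times K$ commutes with the cocompact isometric left actions of $S$, and is therefore bi-Lipschitz.
\end{proof}

The group $S$ is simply connected. Let $\s$ be its Lie algebra.
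We call $G$ \emph{tame} if there is $H\in\s$ such that all eigenvalues of $\ad_H$ on $[\s,\s]$ are positive.
This includes the case $[\s,\s]=0$.

Let $\mathcal P$ be the cone of positive definite $n\times n$ matrices with the Riemannian norm $\|P^{-1/2}\dot PP^{-1/2}\|$.
Let $a:S\to\s/[\s,\s]$ be the homomorphism whose differential is the quotient map.
Our ambient space and embedding are
\begin{align*}
\X=\mathcal P\times \s/[\s,\s]\times\R^{n\times n},\qquad \iota(sk)=(ss^T,a(s),k).
\end{align*}
The group $S$ acts isometrically on $\X$ by $s\cdot(P,a,k)=(sPs^T,a+a(s),k)$.
The map $\iota$ is an equivariant closed embedding of $SK$, and hence is $L$-Lipschitz for some $L$.

The manifold $\X$ is complete, simply connected and nonpositively curved, which has the following consequences \cite{BH,Sturm}.
The Riemannian logarithm $\log_z:\X\to T_z\X$ is $1$-Lipschitz.
The function $z\mapsto d_\X(z,x)$ is convex, and $\frac12d_\X(z,x)^2$ has gradient $-\log_zx$ and Hessian at least the identity.
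The barycenter of $N$ points is $(1/N)$-Lipschitz in each point.

To keep estimates continuous, we let the compact factor leave $K$.
Fix a closed ball $\mathcal B\subset\R^{n\times n}$ about the origin that contains $K$, and give $\hat G=S\times\mathcal B$ the distance $\hat d=d_S+\|\cdot\|$.
By Lemma \ref{lem_SK}, $\hat G$ contains a bi-Lipschitz copy of $G$ and lies within a bounded distance of it.

\section{Proposed Observer}\label{sec_observer}
An observer for $SK$ is also an observer for $G$, so in the construction we take $G=SK$.
Fix a rate $\lambda>0$, and set $k_1=7\lambda$ and $k_2=12\lambda^2$.
The linear map $\mathsf A(v_1,v_2)=(-k_1v_1-v_2,\,k_2v_1)$ on $\g\times\g$ is diagonalizable with eigenvalues $-3\lambda$ and $-4\lambda$.
Hence $e^{t\mathsf A}$ has operator norm at most $C_0e^{-3\lambda t}$. Set $\delta=\lambda/C_0$.

Let $D(z)=d_\X(z,\iota(G))$ and $\Omega_\rho=\{(z,y)\in\X\times G: d_\X(z,\iota(y))\le\rho\}$.
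The sets $\iota(G)$ and $\Omega_\rho$ are compact modulo $S$.
Hence there is $\rho_0>0$ such that each $z$ with $D(z)<\rho_0$ has a unique nearest point $\iota(p(z))$, with $p$ smooth and equivariant.
Using an invariant cutoff, choose a smooth $S$-invariant map $w:\X\times G\to\g$ that vanishes outside $\Omega_{\rho_0}$ and equals the matrix logarithm $\log(p(z)^{-1}y)$ near $\Omega_0$.
Define
\begin{align*}
\Psi(z,y)v=\frac{d}{dt}\Big|_{t=0}w(z,ye^{tv}),\qquad
\mathcal O(z,v)=\exp_z\Big(\chi(z)\log_z\iota\big(p(z)e^{\sat_1v}\big)\Big),
\end{align*}
where $v\in\g$, and $\chi$ is a smooth invariant cutoff equal to $1$ for $D\le\rho_0/3$ and to $0$ for $D\ge\rho_0/2$.
On $\Omega_0$ we have $w=0$ and $\Psi=I$.
We can therefore fix $\rho>0$ such that
\begin{align}\label{eq_rho}
\mathcal O(z,w(z,y))=\iota(y)\quad\text{and}\quad\|\Psi(z,y)-I\|\le\delta\qquad\text{on }\Omega_\rho .
\end{align}

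The observer has state $(z,\bar w,\bar b)\in\X\times\g\times\g$ and is given by
\begin{subequations}\label{sys_est}
\begin{align}
\dot z&=f(z,y,u):=\lambda\log_z\iota(y)+\frac L\rho\,(B+\|u\|)\sat_\rho\log_z\iota(y),\label{eq_z}\\
\dot{\bar w}&=(\partial_zw)f+\Psi u-\bar b-\Theta\sat_B\bar b+k_1(w-\bar w),\\
\dot{\bar b}&=-k_2(w-\bar w),
\end{align}
\end{subequations}
where $\Theta=\sat_\delta(\Psi-I)$, and $w$, $\partial_zw$ and $\Psi$ are evaluated at $(z,y)$.
Its outputs are $\bar z=\mathcal O(z,\bar w)$ and $\bar b$.
Equation \eqref{eq_z} produces a moving frame $p(z)$ in which the state is eventually bounded.
The other two equations form a constant gain observer, of the kind used in \cite{SC}, for this bounded signal.

\begin{thm}\label{thm_obs}
For every record, the solutions of \eqref{sys_est} exist for all $t\ge0$.
There is a constant $C$, depending only on $G$, $\lambda$, $B$ and the choices above, with the following properties.
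\begin{enumerate}
\item[(a)] Under Assumption \ref{assum_bias}, for every noise-free record and every initial state,
\begin{align*}
d_\X(\bar z(t),\iota(g(t)))+\|b-\bar b(t)\|\le Ce^{-\lambda t}\big(d_\X(z(0),\iota(g(0)))+\|\bar w(0)\|+\|b-\bar b(0)\|\big).
\end{align*}
\item[(b)] For any two records $(y,u)$ and $(y',u')$ with $\|u\|,\|u'\|\le M$, and any two initial states at distance $e_0$,
\begin{align*}
d_\X(\bar z(t),\bar z'(t))+\|\bar b(t)-\bar b'(t)\|\le C(1+M)^2\Big(e^{-\lambda t}e_0+\int_0^te^{-\lambda(t-\tau)}\omega(\tau)\,d\tau\Big),
\end{align*}
where $\omega=d(y,y')+\|u-u'\|$.
\item[(c)] If $G$ is tame, there is a Lipschitz map $\mathcal R:\X\to\hat G$ with $\mathcal R(\iota(g))=g$.
Hence (a) and (b) hold for the continuous estimate $\bar g=\mathcal R(\bar z)$, with the distance $\hat d$ on the left.
If $\bar g$ is rounded to a nearest point of $G$, then (a) holds with the distance $d$, and so does (b) up to an additive constant.
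\end{enumerate}
\end{thm}

\begin{proof}
An invariant, locally Lipschitz function on $\X\times G$ that is constant outside $\Omega_{\rho_0}$ is bounded and globally Lipschitz.
This applies to $w$, $\Psi$, $\Theta$, $(\partial_zw)\log_z\iota(y)$ and $(\partial_zw)\sat_\rho\log_z\iota(y)$.
Similarly, $\mathcal O$ is Lipschitz, because it is equivariant, locally Lipschitz, and equal to $z$ when $D(z)\ge\rho_0/2$.
The right-hand side of \eqref{sys_est} is locally Lipschitz in the state and grows at most linearly, so solutions are unique and global.
By Gronwall's inequality and the choice of $\delta$,
\begin{align}\label{eq_gronwall}
\|\dot E-\mathsf AE\|\le\delta\|E\|+\varphi\quad\Longrightarrow\quad
\|E(t)\|\le C_0e^{-2\lambda t}\|E(0)\|+C_0\int_0^te^{-2\lambda(t-\tau)}\varphi(\tau)\,d\tau .
\end{align}

To prove (a), let $\ell=d_\X(z,\iota(g))$.
When $\ell>\rho$, we have $\dot\ell\le-\lambda\ell-L(B+\|u\|)+L\|\xi\|\le-\lambda\ell$.
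Hence $(\ell(t)-\rho)_+\le e^{-\lambda t}\ell(0)$.
Since $\dot w=(\partial_zw)f+\Psi(u-b)$, the errors $E_w=w-\bar w$ and $E_b=b-\bar b$ satisfy
\begin{align*}
\dot E_w=-k_1E_w-E_b-\Theta(b-\sat_B\bar b)-(\Psi-I-\Theta)b,\qquad \dot E_b=k_2E_w .
\end{align*}
Here $\|\Theta(b-\sat_B\bar b)\|\le\delta\|E_b\|$ by Assumption \ref{assum_bias}.
The function $\Psi-I-\Theta$ is Lipschitz and vanishes on $\Omega_\rho$.
Thus \eqref{eq_gronwall} applies with $\varphi=C(\ell-\rho)_+$.
Moreover, $\|E_w(0)\|\le\|\bar w(0)\|+C\ell(0)$, and \eqref{eq_rho} gives $d_\X(\bar z,\iota(g))\le C\|E_w\|+C(\ell-\rho)_+$.
These bounds prove (a).

To prove (b), note that $\sat_\rho\log_zx$ is minus the gradient of a convex nondecreasing function of $d_\X(z,x)$.
Hence $f(\cdot,y,u)$ is minus the gradient of a $\lambda$-strongly convex function, and the first variation formula gives
\begin{align*}
\frac{d}{dt}d_\X(z,z')\le-\lambda d_\X(z,z')+\|f(z',y,u)-f(z',y',u')\|\le-\lambda d_\X(z,z')+C(1+M)\omega .
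\end{align*}
The difference $E=(\bar w-\bar w',\bar b-\bar b')$ satisfies the hypothesis of \eqref{eq_gronwall} with $\varphi=C(1+M)(d_\X(z,z')+\omega)$.
Integrating these two inequalities and applying the Lipschitz map $\mathcal O$ proves (b).

To prove (c), let $\mathfrak u=[\s,\s]$ and $U=\exp\mathfrak u$, and let $\mathfrak a$ be the generalized kernel of $\ad_H$.
It is a subalgebra complementary to $\mathfrak u$, so it is abelian, and $S=\exp(\mathfrak a)U$.
We identify $\s/[\s,\s]$ with $\mathfrak a$, which contains $H$.
Malcev coordinates \cite{CG} give a polynomial map $\Pi$ from the unitriangular group to $U$ with $\Pi(I)=I$ and $\Pi(\upsilon x)=\upsilon\Pi(x)$ for $\upsilon\in U$.
Write $P=\mathsf n(P)\,\mathsf d\,\mathsf n(P)^T$, with $\mathsf n(P)$ upper unitriangular and $\mathsf d$ diagonal.
For $z=(P,a,k)$ define
\begin{align*}
\varpi(z)=e^{a}\,\Pi\big(\mathsf n(e^{-a}Pe^{-a^T})\big)\in S .
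\end{align*}
If $s=e^{a'}\upsilon$, then $e^{-a-a'}s=(e^{-a}\upsilon e^a)e^{-a}$, and therefore $\varpi(s\cdot z)=s\varpi(z)$.
In particular, $\varpi(\iota(sk))=s$.

Along a unit speed curve we have $\varpi^{-1}\dot\varpi=\dot a+v$ with $v\in\mathfrak u$, and we claim that $\|v\|\le Ce^{CD(z)}$.
By equivariance we may assume that a nearest point of $\iota(G)$ has the form $(I,0,k')$.
Then $\|a\|\le CD$, and the eigenvalues of $P$ lie in $[e^{-D},e^D]$.
The claim follows because $\varpi^{\pm1}$ are polynomials in the entries of $P$ and $e^{\pm a}$ and in the reciprocals of principal minors of $e^{-a}Pe^{-a^T}$.

Now put $\mathcal R_S(z)=\varpi(z)e^{\kappa D(z)H}$. Almost everywhere along the curve,
\begin{align*}
\mathcal R_S^{-1}\dot{\mathcal R}_S=\dot a+e^{-\kappa D\ad_H}v+\kappa\dot DH .
\end{align*}
We have $|\dot D|\le1$, and $e^{-t\ad_H}$ decays exponentially on $\mathfrak u$.
For large $\kappa$ the right-hand side is therefore bounded, so $\mathcal R_S$ is Lipschitz.
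Let $\mathcal R(z)$ consist of $\mathcal R_S(z)$ and the projection of $k$ onto $\mathcal B$.
Rounding moves a point of $\hat G$ by a bounded amount, and at most doubles its $\hat d$-distance from $g$.
This proves (c).
\end{proof}

Neither the bias bound nor the dependence on $M$ can be dropped in general.
On a nontrivial compact group with $u=u'=0$, the right-hand side of (b) is bounded whatever the two biases are, so (a) cannot hold for all biases.
On any group, the motions $e^{t\xi}$ and $e^{t\xi}e^{\epsilon v}$ stay within $\epsilon\|v\|$ of each other.
They give the same $u=\xi$ for the biases $0$ and $\epsilon[v,\xi]+O(\epsilon^2)$.
Hence the gain must grow at least linearly with $M$ unless $G$ is abelian.

\section{Estimators on the Remaining Groups}\label{sec_limits}
We now show that no design can replace part (c) when $G$ is not tame, even for a body at rest with no bias.
A \emph{fusion rule with gain $\epsilon\ge0$} is a map $m:G^N\to G$ for which there is $J\ge0$ such that
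\begin{align*}
d(m(g,\dots,g),g)\le J,\qquad d(m(y),m(y'))\le\epsilon\sum_{i=1}^Nd(y_i,y_i')+J
\end{align*}
for all $g\in G$ and $y,y'\in G^N$.
The gain may be arbitrarily large, and no continuity or symmetry is assumed.
The constant $J$ allows bounded jumps, such as those caused by switching or by rounding to the group.
A homomorphism $\alpha:S\to\R$ defines a coordinate $\alpha(g)=\alpha(s(g))$ on $G$.

\begin{thm}\label{thm_main}
Suppose that $G$ is not tame.
Then there are a nonzero continuous homomorphism $\alpha:S\to\R$ and an integer $r$ with $1\le r\le\dim\s/[\s,\s]$ such that the following holds.
For every $N$ and every fusion rule $m:G^N\to G$, there is a function $\eta$ with $\eta(R)/R\to0$ as $R\to\infty$ and with these properties.
\begin{enumerate}
\item[(a)] For each $g\in G$ and $R>0$ there is a set $\II$ of at most $r$ indices such that
\[
|\alpha(m(y))-\alpha(g)|\le\eta(R)
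\]
whenever $y_i=g$ for all $i\in\II$ and $d(y_i,g)\le R$ for all other $i$.
\item[(b)] If $r=1$, there is one index $i$ such that $|\alpha(m(y))-\alpha(y_i)|\le\eta(\diam y)$ for all $y\in G^N$.
One can take $r=1$ whenever $S$ is nilpotent.
\item[(c)] Suppose that $S$ is nilpotent and that the graded algebra of the lower central series of $\s$ is not a direct sum of two nonzero graded ideals.
Then there is one index $i$ such that
\[
d(m(y),y_i)\le\eta(\diam y)\qquad\text{for all }y\in G^N .
\]
\end{enumerate}
\end{thm}

\begin{cor}\label{cor_main}
Let $\epsilon_N$ be the infimum of the gains of fusion rules $G^N\to G$.
If $G$ is tame, then $\epsilon_N\le C/N$. Otherwise $\epsilon_N=1$ for every $N$.

Moreover, $G$ is tame if and only if, for some $T>0$ and $1\le p<\infty$, there is an estimator $(\bar g_0,y|_{[0,T]})\mapsto\bar g_T\in G$ that returns $g$ when $\bar g_0=g$ and $y\equiv g$, and that satisfies
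\begin{align}\label{eq_robust}
d(\bar g_T,\bar g_T')\le\tfrac12d(\bar g_0,\bar g_0')+C\,\|d(y,y')\|_{L^p(0,T)}+J
\end{align}
for some constants $C$ and $J$ and all pairs of data.
\end{cor}

The proof needs two lemmas.
A \emph{Carnot group} is a simply connected nilpotent group whose Lie algebra is graded and generated by its first layer $V_1$, equipped with a left-invariant sub-Riemannian distance.
We call it \emph{indecomposable} if it is not a product of two nontrivial Carnot groups.
In this section the identity of every group is written $1$.
We use the following results.
\begin{enumerate}
\item[(F1)] Let $Q$ be a simply connected nilpotent Lie group and let $R_l\to\infty$.
Every ultralimit of $(Q,d_Q/R_l,1)$ is the Carnot group of the graded algebra of $Q$.
The two groups have the same abelianization, and for a homomorphism $\alpha:Q\to\R$ the limit of $\alpha/R_l$ is the corresponding homomorphism of the Carnot group \cite{Pansu83,Breuillard}.
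\item[(F2)] A Lipschitz map between Carnot groups is differentiable almost everywhere.
That is, its rescalings at almost every point converge locally uniformly to a graded homomorphism \cite{Pansu89}.
\item[(F3)] If the differential of a Lipschitz map from a Carnot group to itself is singular almost everywhere on a measurable set, then the image of that set is null.
This is a case of the area formula \cite{Magnani}.
\end{enumerate}

\begin{lem}\label{lem_carnot}
Let $\CG$ be a nonabelian indecomposable Carnot group.
\begin{enumerate}
\item[(a)] If $F:\CG\times\R\to\CG$ is Lipschitz and $F(\cdot,0)$ has an invertible differential at $x_0$, then $F(x_0,t)$ does not depend on $t$.
\item[(b)] If $m:\CG^N\to\CG$ is Lipschitz and $m(x,\dots,x)=x$ for all $x$, then $m$ is a coordinate projection.
\end{enumerate}
\end{lem}

\begin{proof}
The layer $V_1$ contains no nonzero central vector, since such a vector would split off a factor $\R$.

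For (a), we may assume that $x_0=F(x_0,0)=1$ and that the given differential is the identity.
Consider the Lipschitz map $\Phi(x,t)=(F(x,t),d(1,x))$ from $\CG\times\R$ to itself.
Suppose that its differential is invertible at some point.
The differential of $F$ is then onto, so it sends $\partial_t$ to a central vector of $V_1$, which is zero.
The differential of $\Phi$ then annihilates $\partial_t$, a contradiction.
By (F2) and (F3), the image of $\Phi$ is null.
Let $B_\rho$ be the open ball of radius $\rho$ about $1$.
By Fubini's theorem, $F(\partial B_\rho\times\R)$ is null for almost every $\rho$.

Take such a $\rho$ small.
After rescaling, $F(\cdot,0)$ is uniformly close to the identity on the closure of $B_\rho$, so it has Brouwer degree $1$ over all points near $1$.
Choose one such point $x\in B_\rho$ outside $F(\partial B_\rho\times\R)$.
Homotopy invariance of the degree gives $x\in F(B_\rho,t)$ for all $t$.
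Hence $d(1,F(1,t))\le C\rho$, and we let $\rho\to0$.

For (b), let $A_i$ be the closed set of all $x$ such that $m(y)=x$ whenever $y_i=x$.
We show that $\bigcup_iA_i$ is dense.
Fix a Euclidean ball $\mathcal D$ in exponential coordinates.
By (F2) and Fubini's theorem, there are $c_1,\dots,c_N\in\CG$ arbitrarily close to $1$ such that $m$ is differentiable at $(c_1x,\dots,c_Nx)$ for almost every $x$.
The Lipschitz map $x\mapsto m(c_1x,\dots,c_Nx)$ is uniformly close to the identity on $\mathcal D$, so the image of $\mathcal D$ has interior.
By (F3), there is $x\in\mathcal D$ such that $m$ is differentiable at $y=(c_1x,\dots,c_Nx)$ and the sum $\phi$ of its partial differentials $\phi_1,\dots,\phi_N$ is an automorphism of the Lie algebra.

The graded endomorphisms $\psi_i=\phi^{-1}\phi_i$ sum to the identity.
Their images commute with each other, because the factors of $\CG^N$ do.
A vector in $\psi_i(V_1)\cap\sum_{j\ne i}\psi_j(V_1)$ commutes with every $\psi_j(V_1)$, so it is central and hence zero.
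Thus $V_1=\bigoplus_i\psi_i(V_1)$, and the maps $\psi_i$ restrict to the projections of this sum.
Since $V_1$ generates, $\psi_i\psi_j=\delta_{ij}\psi_i$ on the whole algebra, which is therefore the direct product of their images.
By indecomposability only one $\phi_i$ is nonzero, and it is invertible.

Move the arguments other than $y_i$ along geodesics.
By (a), the value of $m$ does not change, so it equals $m(y_i,\dots,y_i)=y_i$.
Thus $c_ix\in A_i$. This proves density, and so $\bigcup_iA_i=\CG$.
If $x\in A_i$ and $x'\in A_j$ with $i\ne j$, then $x=x'$ by definition.
Some $A_i$ has at least two points, so the others are empty and $A_i=\CG$.
\end{proof}

The second lemma is a form of the Ore condition for group rings of nilpotent groups.

\begin{lem}\label{lem_ore}
Let $\Gamma$ be a nilpotent group, let $\gamma\mapsto\bar\gamma$ be a homomorphism to $\Z^k$, and let $Y_0,\dots,Y_r\in\Gamma$ have nonzero images.
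Then some $\sigma\in\bigcap_j\Z[\Gamma](Y_j-1)$ has a nonzero image $\bar\sigma\in\Z[\Z^k]$.
\end{lem}

\begin{proof}
We use induction on the nilpotency class, noting that $\Z[\Z^k]$ is an integral domain.
If $\Gamma$ is abelian, take $\sigma=\prod_j(Y_j-1)$.
Otherwise, start from $\sigma=1$ and treat the elements $Y=Y_j$ in turn.
The subgroup $\Gamma_1$ generated by $Y$ and $[\Gamma,\Gamma]$ contains all conjugates of $Y$.
It has smaller class, since $[\Gamma_1,\Gamma_1]\subset[\Gamma,[\Gamma,\Gamma]]$.
By induction there is $\sigma'\in\Z[\Gamma_1]$ with $\bar\sigma'\ne0$ that is a left multiple of $\gamma Y\gamma^{-1}-1$ for every $\gamma$ in the support of $\sigma$.
Each $\sigma'\gamma$ is then a left multiple of $Y-1$, and so is $\sigma'\sigma$.
Replacing $\sigma$ by $\sigma'\sigma$ preserves the conditions obtained earlier.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
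The quasi-isometry $s:G\to S$ carries fusion rules to fusion rules, and carries the conclusions back with $\eta(R)$ replaced by $C\eta(CR)+C$.
We may therefore take $G=S$.
After a bounded change, $m(g,\dots,g)=g$ exactly.
The translated rule $y\mapsto g^{-1}m(gy_1,\dots,gy_N)$ has the same constants as $m$.
Hence it suffices to prove (a) at $g=1$ and for large $R$, with a nondecreasing $\eta$ that depends on $m$ only through $N$, $\epsilon$ and $J$.

Let $\h$ be a Cartan subalgebra of $\s$.
Since $\s$ is triangular, there is a real decomposition $\s=\h\oplus\bigoplus_\beta\s_\beta$ into generalized eigenspaces of $\ad\h$, where $\beta$ runs over the nonzero roots.
Each $\s_\beta$ lies in the nilpotent ideal $[\s,\s]$.
Each root extends to a functional on $\s$ that vanishes on $[\s,\s]$, and hence to a homomorphism $S\to\R$.

\medskip\noindent\emph{Case 1: some $H\in\h$ is positive on all nonzero roots.}
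This includes nilpotent $S$, which has no nonzero roots.
The sum of the spaces $\s_\beta$ is an ideal, so there is a homomorphic retraction of $S$ onto $Q=\exp\h$.
If $\h$ were abelian, this ideal would be $[\s,\s]$ and $G$ would be tame.
Hence the Carnot group $\CG$ associated with $Q$ is nonabelian, and has a nonabelian indecomposable direct factor $\CG_1$.
Let $\alpha$ be a nonzero homomorphism $\CG_1\to\R$.
We regard it as a homomorphism of $\CG$, of $Q$ through the common abelianization, and of $S$.

Suppose that (a) fails with $r=1$.
Then there are $c>0$, radii $R_l\to\infty$ and rules $m_l$ with the same constants, with the following property.
For each $i$ there is a tuple $y^{l,i}$ in the ball of radius $R_l$ about $1$, with $i$-th entry $1$, such that $|\alpha(m_l(y^{l,i}))|\ge cR_l$.

Let $S_\infty$ be an ultralimit of $(S,d/R_l,1)$.
It is a geodesic space, and by (F1) it contains $\CG_1$ as a Lipschitz retract.
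The rules $m_l$ converge to a Lipschitz map $S_\infty^N\to S_\infty$ that is the identity on the diagonal.
Let $\mu:S_\infty^N\to\CG_1$ be its composition with the retraction.
By Lemma \ref{lem_carnot}(b), the restriction of $\mu$ to $\CG_1^N$ is $y\mapsto y_i$ for some $i$.
Move the other arguments along geodesics from $1$ to the entries of $\lim_ly^{l,i}$.
Lemma \ref{lem_carnot}(a) gives $\mu(\lim_ly^{l,i})=1$.
Hence $\alpha(m_l(y^{l,i}))/R_l$ has ultralimit zero, a contradiction.

Under the hypotheses of (c) we have $S_\infty=\CG_1$.
The same argument then proves (a) with $d(m(y),g)$ in place of $|\alpha(m(y))-\alpha(g)|$.

\medskip\noindent\emph{Case 2: no $H\in\h$ is positive on all nonzero roots.}
We prove (a) with $\eta(R)=O(\log R)$ in four steps.

\smallskip\noindent\emph{Step 1: coordinates.}
For a nonzero root $\beta$, let $\mathfrak d_\beta$ be the sum of the spaces $[\s_{\beta'},\s_{\beta''}]$ over nonzero roots with $\beta'+\beta''=\beta$.
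Call $\beta$ \emph{primitive} if $\mathfrak d_\beta\ne\s_\beta$.
Suppose that some $H$ is positive on all primitive roots, and let $W$ be the sum of the spaces $\s_\beta$ with $\beta\ne0$ and $\beta(H)\le0$.
None of these roots is primitive, so $W\subset[[\s,\s],W]$.
Nilpotency gives $W=0$, contrary to the hypothesis of this case.

By separation of convex sets, $0$ lies in the convex hull of the primitive roots.
Choose a minimal set $\alpha_0,\dots,\alpha_r$ of them with this property.
Then
\begin{align}\label{eq_relation}
\sum_jc_j\alpha_j=0,\qquad c_j>0,\qquad\sum_jc_j=1 .
\end{align}
By minimality this is their only linear relation up to scale, so $1\le r\le\dim\s/[\s,\s]$.

Engel's theorem, applied to $\s_{\alpha_j}/\mathfrak d_{\alpha_j}$, gives a nonzero functional $\ell_j$ on $\s_{\alpha_j}$ that vanishes on $\mathfrak d_{\alpha_j}$ and satisfies $\ell_j([h,X])=\alpha_j(h)\ell_j(X)$ for $h\in\h$.
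Extend it by zero on $\h$ and on the other root spaces.
Checking on root vectors gives $\ell_j([X,X'])=\alpha_j(X)\ell_j(X')-\alpha_j(X')\ell_j(X)$ on all of $\s$.
Thus $(\alpha_j,\ell_j)$ is a homomorphism to the affine algebra of the line.
It integrates to a function $x_j:S\to\R$ that vanishes on $\exp\h$ and satisfies
\begin{align}\label{eq_cocycle}
x_j(ss')=x_j(s)+e^{\alpha_j(s)}x_j(s').
\end{align}
Fix $X_j\in\s_{\alpha_j}$ with $\ell_j(X_j)=1$.

\smallskip\noindent\emph{Step 2: a cycle of size $O(\log R)$.}
Let $\Gamma$ be the free nilpotent group of class $n$ on $Y_0,\dots,Y_r$, with abelianization $\gamma\mapsto\bar\gamma\in\Z^{r+1}$.
Fix $\sigma=\sum_\gamma\sigma_\gamma\gamma$ as in Lemma \ref{lem_ore}.
Map $\Gamma$ to $S$ by $Y_j\mapsto\exp(R^2X_j)$, which is possible because these matrices are unitriangular.
We use the same letters for the images, so that $x_j(\gamma)=R^2\bar\gamma_j$.
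Put $\theta=4\log R$.
Below, the constants and the polynomials $\poly(\theta)$ do not depend on $R$.

Since \eqref{eq_relation} is the only relation, there are $h_0,\dots,h_r\in\h$ with $\alpha_j(h_l)=1-\delta_{jl}/c_j$.
For $t$ in the standard $r$-simplex $\Delta$, let $q(t)=\exp(\theta\sum_lt_lh_l)$. Then
\begin{align*}
d(1,q(t))\le C\theta,\qquad\alpha_j(q(t))=\theta(1-t_j/c_j).
\end{align*}
If $t_j=0$ and $R$ is large, then
\begin{align}\label{eq_small}
d(q(t),Y_jq(t))\le R^2\|q(t)^{-1}X_jq(t)\|\le R^2e^{-\theta}\poly(\theta)\le1 .
\end{align}
In particular $d(1,Y_j)\le C\theta$.
Since $\h$ is nilpotent, $q$ is $\poly(\theta)$-Lipschitz.
Triangulate $\Delta$ with $\poly(\theta)$ vertices so that $q$ maps each simplex to a set of diameter at most $1$.

For every subset of the generators, fix representatives of the left cosets of the subgroup it generates, independently of $R$.
Let $[\gamma]_t$ represent $\gamma\langle Y_j:t_j=0\rangle$, and put $q_\gamma(t)=[\gamma]_t\,q(t)$.
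For $\gamma$ in the support of $\sigma$, the element $\gamma^{-1}[\gamma]_t$ is a word of bounded length in the $Y_j$ with $t_j=0$.
Hence $d(q_\gamma(t),\gamma q(t))\le C$ by \eqref{eq_small}.
Applying $q_\gamma$ to the vertices of the triangulation, we obtain an oriented chain
\begin{align*}
\zeta=\sum_\gamma\sigma_\gamma\,(q_\gamma)_*[\Delta]
\end{align*}
whose simplices have diameter at most a constant $C_1\ge1$.
On the facet $t_j=0$, the map $q_\gamma$ depends only on the coset $\gamma\langle Y_j\rangle$, and the coefficients of $\sigma$ sum to zero on each such coset.
Hence $\zeta$ is a cycle.

Let $V$ consist of the vertices of $\zeta$, together with points that join each of them to $1$ along a geodesic in steps of length at most $1$.
Then $V$ has $\poly(\theta)$ points, all within $C\theta$ of $1$.
Let $Z$ be the connected complex whose simplices are the subsets of $V$ of diameter at most $C_1$.
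For a set $\II$ of indices, define $Z^\II$ in the same way from $V^\II$ with the maximum distance, and write $Z^N$ when $\II$ is the full set.
An ordered simplex of $Z^\II$ is a tuple of ordered simplices of $Z$, so the K\"unneth formula applies to $Z^\II$.

\smallskip\noindent\emph{Step 3: labels that detect the cycle.}
Let $\Sigma$ be the $r$-sphere with vertices $(j,\pm)$, $0\le j\le r$, whose simplices are the sets containing no opposite pair $(j,+),(j,-)$.
Let $\nu$ be a coordinatewise maximal point of the support of $\bar\sigma$, and let $\tau$ range over the box $\prod_j(R^2(\nu_j-1),R^2\nu_j)$.
For $s\in S$, let $j$ be the least index with $\alpha_j(s)\le0$, which exists by \eqref{eq_relation}.
Put $\Lambda_\tau(s)=(j,+)$ if $x_j(s)>\tau_j$, and $\Lambda_\tau(s)=(j,-)$ otherwise.

The rule $m$ sends tuples at maximum distance at most $C_1$ to points at distance at most $C_2=\epsilon NC_1+J$.
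Let $C_3$ bound all $|x_j|$ on the ball of radius $C_2$ about $1$.
Call $\tau$ \emph{good} for a finite set $W\subset S$ if $|x_j(s)-\tau_j|>C_3$ for all $s\in W$ and all $j$.
The fraction of the box that is not good is at most $C|W|/R^2$.
If $\alpha_j(s)\le0$ and $d(s,s')\le C_2$, then $|x_j(s)-x_j(s')|\le C_3$ by \eqref{eq_cocycle}.
Hence, for good $\tau$, points of $W$ at distance at most $C_2$ never have opposite labels.
In particular, if $\tau$ is good for $m(V^N)$, then $\Lambda_\tau\circ m:Z^N\to\Sigma$ is simplicial.

On the diagonal this map is $\Lambda_\tau$, and we claim that $(\Lambda_\tau)_*\zeta\ne0$.
The label of $q_\gamma(t)$ has index $j(t)$, the least $j$ with $t_j\ge c_j$.
For this index $t_j\ne0$, so $x_j(q_\gamma(t))=R^2\bar\gamma_j$, and the sign is $+$ exactly when $\bar\gamma_j\ge\nu_j$.
The map $t\mapsto j(t)$ is a Sperner labeling of $\Delta$.
By the oriented form of Sperner's lemma, $(\Lambda_\tau\circ q_\gamma)_*[\Delta]$ is the single simplex that has these signs.
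The coefficient of $[(0,+),\dots,(r,+)]$ in $(\Lambda_\tau)_*\zeta$ is therefore
\begin{align*}
\sum_{\bar\gamma\ge\nu}\sigma_\gamma=\bar\sigma_\nu\ne0 .
\end{align*}
Since $\Sigma$ has dimension $r$, the map $\Lambda_\tau\circ m$ is nonzero on $H_r(Z^N;\mathbb Q)$.

\smallskip\noindent\emph{Step 4: the decisive set.}
Embed $Z^\II$ in $Z^N$ by setting the other entries to $1$.
A product of homology classes of total degree $r$ has at most $r$ factors of positive degree, and $Z$ is connected.
Hence $H_r(Z^N;\mathbb Q)$ is spanned by the images of the groups $H_r(Z^\II;\mathbb Q)$ with $|\II|\le r$.
For large $R$, at least half of the box is good for $m(V^N)$.
There is therefore one set $\II$ with $|\II|\le r$ such that, for a fraction at least $2^{-N-1}$ of the box, $\Lambda_\tau\circ m$ is simplicial and nonzero on $H_r(Z^\II;\mathbb Q)$.

Let $y$ be as in (a) for this $\II$ and $g=1$.
Move the entries outside $\II$ from $1$ to those of $y$ in at most $R+1$ steps of length at most $1$.
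At each step, $m$ defines a map $V^\II\to S$.
Together these maps take at most $(R+2)\poly(\theta)=o(R^2)$ values.
For large $R$, one of the parameters $\tau$ just selected is therefore good for all these values.
The resulting maps $Z^\II\to\Sigma$ are simplicial, and consecutive ones are contiguous.
Hence the last one is nonzero on $H_r$, and every index $j$ occurs among its labels.

Thus, for each $j$, the entries of $y$ in $\II$ can be replaced by points of $V$ so that the output $s$ satisfies $\alpha_j(s)\le0$.
This replacement moves the output by at most $C\theta$.
Hence $\alpha_j(m(y))\le C\theta$ for all $j$, and \eqref{eq_relation} gives $|\alpha_j(m(y))|\le C\log R$.
This proves (a) with $\alpha=\alpha_0$.

\medskip\noindent\emph{Proof of (b) and (c).}
Let $d_0(g,g')$ be $|\alpha(g)-\alpha(g')|$ for (b) and $d(g,g')$ for (c).
We have found an index $i(g,R)$ such that $d_0(m(y),g)\le\eta(R)$ whenever $y_{i(g,R)}=g$ and all entries lie within $R$ of $g$.
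Let $d(g,g')\le1$ and $R\le R'\le2R$.
Moving along a one-parameter subgroup on which $\alpha\ne0$, choose $g''$ with $d(g,g'')\le R/2$ and $d_0(g,g'')\ge cR$.

If $i(g',R')\ne i(g'',R)$, take a tuple with entries in $\{g',g''\}$ that has $g'$ at the first index and $g''$ at the second.
It gives $d_0(g',g'')\le2\eta(2R)$, which is false for all $R$ beyond some $R_0$.
Thus $i(g',R')=i(g'',R)$, and the choice $(g',R')=(g,R)$ shows that both equal $i(g,R)$.
Since $S$ is connected, $i(g,R)$ is one index $i$ for all $g$ and all $R\ge R_0$.
Take $g=y_i$ and $R=\max(R_0,\diam y)$, and enlarge $\eta$ on $[0,R_0]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_main}]
If $G$ is tame, take the barycenter of $\iota(y_1),\dots,\iota(y_N)$ in $\X$, apply $\mathcal R$, and round to $G$.
This rule has gain $C/N$.
The rounded observer, run with $u=0$ from $(\iota(\bar g_0),0,0)$, is an estimator of the required kind for $p=1$ and large $T$, by Theorem \ref{thm_obs}.

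Suppose that $G$ is not tame, and let $m$ have gain $\epsilon$.
For large $R$, choose $g'$ with $d(1,g')\le R$ and $|\alpha(g')|\ge cR$.
Take the set $\II$ given by Theorem \ref{thm_main}(a) for $g=1$, and let $y$ equal $1$ on $\II$ and $g'$ elsewhere.
Then $d(m(y),g')\le r\epsilon R+2J$, so
\[
cR\le\eta(R)+C(r\epsilon R+2J).
\]
Letting $R\to\infty$ gives $\epsilon\ge c/(Cr)$, a positive bound that depends only on $G$.
Applying $m$ to the outputs of $N$ copies of $m$ gives a rule with $N^2$ arguments and gain $\epsilon^2$.
If $\epsilon<1$, repeating this contradicts the bound.
Hence $\epsilon_N\ge1$, and a coordinate projection has gain $1$.

Finally, restrict an estimator satisfying \eqref{eq_robust} to signals that are constant on $N$ equal intervals, and treat $\bar g_0$ as one more argument.
This is a fusion rule with gain $\max\{1/2,\,C(T/N)^{1/p}\}$, which is less than $1$ for large $N$.
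No such estimator can therefore exist.
\end{proof}

\section{Examples}\label{sec_examples}
On the special Euclidean group, $S$ is the group of translations, which is abelian.
The group is tame, and $\mathcal R_S$ can be taken to be the second component of $\X$.
The same holds for the extended pose groups of inertial navigation.
The group $\mathrm{SL}(n,\R)$, and in particular the homography group $\mathrm{SL}(3,\R)$, is tame, with $H$ diagonal and strictly decreasing.
The connected similarity and affine groups are tame, with $H=\diag(1,\dots,1,0)$ and $H=\diag(n-1,\dots,1,0)$ respectively.
All parts of Theorem \ref{thm_obs} apply to these groups.

The Galilean group consists of the matrices
\begin{align*}
\begin{bmatrix}A&v&p\\0&1&t\\0&0&1\end{bmatrix},\qquad A\in\mathrm{SO}(3),\quad v,p\in\R^3,\quad t\in\R .
\end{align*}
Here $S$ is the nonabelian nilpotent subgroup $A=I$, so the group is not tame.
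The algebra $\s$ is graded, and its first layer consists of the pairs $(v,t)$, with bracket $t'v-tv'$.
In this layer, a vector with $t\ne0$ commutes only with its own multiples.
Hence the algebra does not split, and Theorem \ref{thm_main}(c) applies.

The same argument with scalar $v$ and $p$ covers the three-dimensional Heisenberg group.
There the failure of the usual mean is easy to see.
In exponential coordinates the product adds $\frac12(vt'-tv')$ to the last coordinate.
The points $(R,0,0)$ and $(-R,0,0)$ have coordinate mean $0$.
Moving the first point by a unit distance, to $(R,1,R/2)$, moves the mean to $(0,1/2,R/4)$, at a distance of order $\sqrt R$.
Theorem \ref{thm_main} shows that such amplification can be avoided only by following one measurement.

The group of area-preserving affine maps $x\mapsto Ax+p$ of the plane with $\det A=1$ is not tame, although it is a subgroup of $\mathrm{SL}(3,\R)$.
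The quotient $\s/[\s,\s]$ is spanned by $\diag(1,-1,0)$, which has the eigenvalues $2$, $1$ and $-1$ on $[\s,\s]$.
Thus $r=1$, and Case 2 of the proof applies.
Every fusion rule copies the logarithm of the length of the second row of $A$ from one fixed measurement, with an error that is at most logarithmic in the spread.

\section{Conclusion}\label{sec_conc}
We have determined the closed connected matrix Lie groups on which measurements can be averaged with a gain that is uniform over the group.
On tame groups, a bound on the bias suffices for a continuous, globally exponentially convergent observer whose noise gain is independent of the trajectory.
On all other groups, at each location and scale a bounded number of agreeing measurements decides one coordinate of any fusion rule, up to a sublinear error.
On the Galilean group a single measurement decides the whole estimate in this sense.
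We do not know whether $r$ can always be taken to be $1$ in Theorem \ref{thm_main}, or whether the factor $(1+M)^2$ in Theorem \ref{thm_obs} can be made linear.

\end{document}
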